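# Junction Trees Give Nearly Optimal Convex Representations of Marginal Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate in a hierarchical log-linear model exists exactly when the observed margins lie in the relative interior of the marginal cone. We determine how large a convex program must be to describe this cone. Let $J$ be the number of cells in the largest clique table of an optimal junction tree. For every hierarchical model on $K$ factors, with arbitrary numbers of levels, the smallest linear program has size of order $J$. Every semidefinite program has size at least of order $J/(\log J)^K$, even if exponential or entropy constraints are also allowed. The constants depend only on $K$, and the bounds persist for sufficiently accurate approximations. The main new ingredient is a nonnegative function, containing only main effects and two-factor interactions, that is not a sum of squares of functions free of the highest-order interaction.

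## Contents

1. Introduction
2. Marginal Cones and Their Representations
3. Sums of Squares in Log-Linear Subspaces
4. Lower Bounds by Collapsing Levels
5. Existence of the MLE and Examples

## 1 Introduction

In a sparse contingency table, the maximum likelihood estimate (MLE) of the cell means may fail to exist even when all the observed margins are positive. The first example is due to Haberman (1974). The general explanation is geometric: the MLE exists if and only if the margins belong to the relative interior of the marginal cone (Eriksson et al., 2006). Otherwise, the smallest face containing them determines which cell means can be estimated.

Rinaldo (2006) turned this characterization into numerical procedures based on linear programming, geometric programming and entropy maximization; see also Fienberg and Rinaldo (2012). These procedures start from a description with one constraint for each cell, and they save work when the model is decomposable or reducible. For large irreducible models the number of cells is prohibitive, and one resorts to approximations of the relevant face (Wang et al., 2019).

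It is natural to ask whether a much smaller description has been overlooked. The model of all two-factor interactions among $K$ factors with $n$ levels has $n^K$ cells but fewer than $K^2n^2$ parameters. Rinaldo (2006, Section 2.2.2) remarks on the apparently super-exponential combinatorial complexity of marginal cones. That does not settle the question, because a polyhedron with very many facets can be the projection of a simple convex set.

One way to shorten the description is classical. Embed the model in a decomposable one, and use the clique tables of a junction tree as auxiliary variables. We prove that, for a fixed number of factors, this construction is essentially optimal for every hierarchical model. Linear programs can improve on it by at most a constant factor. Semidefinite, second-order cone, geometric and entropy programs can improve on it by at most a power of a logarithm. No symmetry of the program is assumed, and no conjecture from complexity theory is used. The bounds concern descriptions that are valid for all tables of a given format; they do not apply to arbitrary algorithms.

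Section 2 gives the definitions, reviews earlier work and states the main theorem. Section 3 constructs nonnegative functions in the log-linear subspace that cannot be written as sums of squares of simple functions. Section 4 converts them into lower bounds. Section 5 returns to the existence of the MLE and treats some standard models.

### 1.1 Notation

Let $\mathcal K=\{1,\dots,K\}$. Factor $k$ has level set $\mathcal I_k$, of size $I_k\ge2$, and $\mathcal I=\prod_k\mathcal I_k$ is the set of cells. For $s\subseteq\mathcal K$, we write $i_s$ for the projection of the cell $i$, and $I_s=\prod_{k\in s}I_k$.

A hierarchical model $\Delta$ is identified with its generating classes, whose union is $\mathcal K$. Its log-linear subspace $\mathcal M_\Delta$ consists of the functions $\sum_{d\in\Delta}\mu_d(i_d)$. Its interaction graph $\mathcal G(\Delta)$ joins two factors when they lie in a common generating class.

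Let $\mathrm A$ be the 0–1 matrix that maps a table to its $\Delta$-margins, with columns $\mathbf a_i$. The *marginal cone* $\mathrm C_\Delta$ and the *marginal polytope* $\mathrm P_\Delta$ are the conic hull and the convex hull of these columns. The cone
$$\mathcal M_\Delta^+=\{\mu\in\mathcal M_\Delta:\mu\ge0\}$$
is dual to $\mathrm C_\Delta$. The zero sets of its elements are the facial sets.

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The cone of positive semidefinite matrices of order $r$ is $\mathbb S^r_+$. The average over all cells is denoted by $\mathbb E_i$.

## 2 Marginal Cones and Their Representations

### 2.1 Linear and Conic Representations

**Definition 2.1.** A *linear representation of size $r$* of a convex set expresses it as an affine image of an affine section of $\mathbb R^r_{\ge0}$. A *conic representation of size $r$* uses instead a cone
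$$\mathbb S^{r_0}_+\times C_1\times\dots\times C_{r_1},\qquad r=r_0+r_1\ge1,$$
where the $C_j$ are arbitrary closed convex cones of dimension at most three.

Equations and unrestricted variables are not counted. Several semidefinite constraints can be merged into one, and a second-order cone is a section of a semidefinite cone of the same order. The cones $C_j$ accommodate exponential, power and relative entropy constraints.

An *$\varepsilon$-relaxation* of $\mathrm P_\Delta$ is a convex set that contains $\mathrm P_\Delta$ and whose points are all within $\ell_1$ distance $\varepsilon$ of it. The polytope itself is an example.

Define
$$J=\min_{\Delta'}\ \max_{d\in\Delta'}I_d ,$$
where $\Delta'$ ranges over the decomposable models containing $\Delta$. Equivalently, one minimizes over the tree decompositions of $\mathcal G(\Delta)$, with $d$ ranging over the bags. If every factor has $n$ levels and $\mathcal G(\Delta)$ has treewidth $w$, then $J=n^{w+1}$.

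### 2.2 Literature Review

The junction tree representation is described in Wainwright and Jordan (2008). Lower bounds for arbitrary representations rest on the factorization theorem of Yannakakis (1991), extended to other cones by Gouveia et al. (2013) and Fiorini et al. (2015).

For $K$ binary factors with all two-factor interactions, Fiorini et al. (2015) proved an exponential lower bound for linear representations. Kaibel and Weltge (2015) improved it to $1.5^K$. Grouping binary factors then gives about $n^{0.58K}$ for $K$ factors with $n$ levels, whereas $J=n^K$. For binary pairwise models on a proper minor-closed class of graphs, Aboulker et al. (2019) showed that the treewidth bound for linear representations is correct up to a constant in the exponent. Faenza et al. (2022) proved that some 0–1 sets of given treewidth need exponentially large linear and semidefinite representations.

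Carbonnel et al. (2022) characterized the exactness of the Sherali–Adams hierarchy in terms of treewidth. Marx (2010) obtained conditional lower bounds for general algorithms, with a logarithmic loss in the exponent.

The closest work is that of Lee et al. (2015), which builds on Chan et al. (2016). It converts a nonnegative function that is not a sum of squares of low degree into a lower bound for all semidefinite representations, losing a constant factor in the exponent. Section 4 adapts their method so as to avoid this loss.

Avoiding the loss is not enough. Fawzi et al. (2016) proved that every nonnegative quadratic form in $K$ variables with values $\pm1$ is a sum of squares of polynomials of degree $\lceil K/2\rceil$. Binary examples can therefore yield only about half of the exponent needed for the two-factor model. Theorem 3.1 shows that this barrier disappears for larger alphabets.

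### 2.3 Main Result

**Theorem 2.2.** *For every $K$ there are constants $c,\varepsilon>0$ such that the following hold for every hierarchical model $\Delta$ on $K$ factors and all $I_1,\dots,I_K\ge2$.*

*i. The polytope $\mathrm P_\Delta$ has a linear representation of size at most $KJ$.*

*ii. Every linear representation of an $\varepsilon$-relaxation of $\mathrm P_\Delta$ has size at least $cJ$.*

*iii. Every conic representation of an $\varepsilon$-relaxation of $\mathrm P_\Delta$ has size at least $cJ/(\log J)^K$.*

*The lower bounds also hold for representations of the cones $\mathrm C_\Delta$ and $\mathcal M_\Delta^+$.*

In particular, for a fixed model of treewidth $w$ with $n$ levels per factor, the smallest semidefinite representation has order $n^{w+1-o(1)}$ as $n\to\infty$.

Part *i* is the classical construction. An optimal $\Delta'$ has at most $K$ generating classes. Probability tables on these classes that agree on their intersections are the margins of a joint distribution (Lauritzen, 1996), and the $\Delta$-margins are linear functions of them. The next two sections prove the lower bounds.

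## 3 Sums of Squares in Log-Linear Subspaces

### 3.1 Two-Factor Interactions

A function of $L$ variables has *no $L$-factor interaction* if it is a sum of functions that each omit at least one variable.

**Theorem 3.1.** *For every $L\ge3$ there are finite sets $\mathcal X_1,\dots,\mathcal X_L$ and a nonnegative function*
$$g(x)=\sum_{a<b}g_{ab}(x_a,x_b)$$
*on their product that is not a sum of squares of functions with no $L$-factor interaction.*

The idea is to color each pair of variables with 0 or 1, and to use pairwise constraints to exclude the coloring that is 0 everywhere. We then show that a sum of squares cannot detect this exclusion.

#### 3.1.1 The Construction

Write $[L]=\{1,\dots,L\}$, and let $E$ be the set of pairs in $[L]$. Let $m\ge4$ be a power of two, to be chosen large. Take a Hadamard matrix $\mathrm H$ of order $m/2$ and set
$$\Sigma=\begin{pmatrix}\mathrm H&-\mathrm H\\-\mathrm H&\mathrm H\end{pmatrix}.$$
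The entries of $\Sigma$ are $\pm1$, its rows and columns sum to zero, and $\|\Sigma\|=\sqrt{2m}$.

Let $\mathcal Y_a$ be the set of vectors $y_a=(y_{ab})_{b\ne a}$ with entries in $\{1,\dots,m\}$. The *pattern* of $y\in\prod_a\mathcal Y_a$ is the vector $p(y)\in\{0,1\}^E$ given by
$$p_{ab}(y)=\tfrac12\big(1-\Sigma(y_{ab},y_{ba})\big),\qquad a<b.$$
Let $\mathcal C$ be the set of points with pattern $0$.

To exclude $\mathcal C$ we use a pigeonhole device of Hodkinson and Otto (2003). An element of $\mathcal X_a$ is a pair $x_a=(y_a,\xi_a)$, where $\xi_a$ assigns a label $\xi_a(c)\in\{1,\dots,L-1\}$ to every $c\in\mathcal C$ with $c_a=y_a$. We say that $a$ and $b$ *clash* if some $c\in\mathcal C$ satisfies
$$c_a=y_a,\qquad c_b=y_b,\qquad \xi_a(c)=\xi_b(c).$$
Define
$$g(x)=\sum_{a<b}\Big(p_{ab}(y)+\mathbf 1\{a\text{ and }b\text{ clash}\}\Big)-1. \tag{1}$$
This is a sum of functions of two variables. If $p(y)\ne0$, it is clearly nonnegative. If $p(y)=0$, then $y\in\mathcal C$, and two of the $L$ labels $\xi_a(y)$ coincide. Hence $g\ge0$ everywhere.

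For each pattern $p\ne0$, define a distribution $\nu_p$ in two steps.

1. Draw $y$ uniformly among the points with pattern $p$.
2. Independently for each $c\in\mathcal C$, draw the labels $(\xi_a(c):c_a=y_a)$ uniformly among the assignments with distinct values.

The second step is possible because $y\ne c$, so at most $L-1$ labels are required. There are no clashes under $\nu_p$. Writing $|p|$ for the number of ones in $p$, we have
$$g=|p|-1\qquad \nu_p\text{-almost surely}. \tag{2}$$

**Lemma 3.2.** *Let $p\ne0$, $S\subseteq[L]$ and $\lambda=\sqrt{2/m}$.*

*i. The law of $x_S$ under $\nu_p$ depends only on the coordinates of $p$ indexed by pairs inside $S$.*

*ii. If $a,b\notin S$ are distinct and $u$ is a function of $x_{S\cup\{a\}}$, then, in $L^2(\nu_p)$,*
$$\big\|\,\mathbb E[u\mid x_{S\cup\{b\}}]-\mathbb E[u\mid x_S]\,\big\|\le\lambda\|u\|.$$

*Proof.* Under $\nu_p$, the pairs $(y_{ab},y_{ba})$, $a<b$, are independent. Each has probability matrix $(1\pm\Sigma)/m^2$, with uniform marginals.

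A uniform assignment of distinct labels remains uniform when restricted to a subset. Hence, for every $T\subseteq[L]$, the law of $\xi_T$ given $y$ depends only on $y_T$. These two facts prove part *i*.

For part *ii*, condition on $x_S$. We claim that, under the conditional law, all functions $u$ of $x_a$ and $v$ of $x_b$ satisfy
$$|\operatorname{Cov}(u,v)|\le\lambda\sqrt{\operatorname{Var}u\,\operatorname{Var}v}. \tag{3}$$

By the preceding paragraph, the conditional law of $y$ is its law given $y_S$. Given also $y_a$ and $y_b$, labels belonging to different points $c$ are independent. Each $\xi_a(c)$ is uniform on the values not used for $c$ by members of $S$. In particular, $\xi_a$ is independent of $y_b$ given $y_a$, and the same holds with $a$ and $b$ exchanged.

Put $\bar u=\mathbb E[u\mid y_a]$ and $u'=u-\bar u$, and define $\bar v$ and $v'$ similarly. Both $u'$ and $v'$ have mean zero given $(y_a,y_b)$, so
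$$\operatorname{Cov}(u,v)=\operatorname{Cov}(\bar u,\bar v)+\mathbb E[u'v'].$$
The vectors $y_a$ and $y_b$ are dependent only through the pair $(y_{ab},y_{ba})$. Averaging over their other coordinates gives
$$|\operatorname{Cov}(\bar u,\bar v)|\le\frac{\|\Sigma\|}{m}\sqrt{\operatorname{Var}\bar u\,\operatorname{Var}\bar v}
=\lambda\sqrt{\operatorname{Var}\bar u\,\operatorname{Var}\bar v}. \tag{4}$$

For $z\in\mathcal Y_b$, let $\xi_a^z$ be the block of labels $\xi_a(c)$ with $c_b=z$, and put $u_z=\mathbb E[u'\mid y_a,\xi_a^z]$. Given $y_a$, the blocks are independent and $u'$ has mean zero. Bessel's inequality therefore gives
$$\sum_z\mathbb E[u_z^2\mid y_a]\le\mathbb E[u'^2\mid y_a].$$
Since $\Pr(y_b=z\mid y_a)\le2/m$, and $y_b$ is independent of $\xi_a$ given $y_a$, we obtain
$$\mathbb E[u_{y_b}^2]\le\tfrac2m\,\mathbb E[u'^2].$$
Define $v_{y_a}$ symmetrically. Given $(y_a,y_b)$, the only points $c$ labeled by both $a$ and $b$ are those with $c_a=y_a$ and $c_b=y_b$. Averaging over the labels of all other points yields
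$$|\mathbb E[u'v']|=|\mathbb E[u_{y_b}v_{y_a}]|\le\tfrac2m\sqrt{\mathbb E[u'^2]\,\mathbb E[v'^2]}. \tag{5}$$
As $2/m\le\lambda$, inequalities (4) and (5) and the Cauchy–Schwarz inequality prove (3).

Now remove the conditioning and take $v=\mathbb E[u\mid x_{S\cup\{b\}}]-\mathbb E[u\mid x_S]$. By (3),
$$\|v\|^2=\mathbb E\big[\operatorname{Cov}(u,v\mid x_S)\big]\le\lambda\|u\|\,\|v\|. \qquad ■$$

#### 3.1.2 Proof of Theorem 3.1

We use an approximate analysis-of-variance decomposition, of the kind studied for nearly product measures by Gur et al. (2022).

For a proper subset $S$ of $[L]$, let $\nu_{p,S}$ be the law of $x_S$ under $\nu_p$. By Lemma 3.2, part *i*, this also makes sense for $p=0$: use any nonzero pattern that vanishes on the pairs inside $S$.

Let $\mathcal H_{p,S}\subseteq L^2(\nu_{p,S})$ be the space of functions orthogonal to all functions of $x_T$, for all $T\subsetneq S$. For $S=\emptyset$ it is the space of constants. By induction on $|T|$, for a proper subset $T$ of $[L]$, every element of $L^2(\nu_{p,T})$ is a sum of elements of the spaces $\mathcal H_{p,S}$ with $S\subseteq T$.

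For $p\ne0$, these spaces are nearly orthogonal in $L^2(\nu_p)$. Let $u\in\mathcal H_{p,S}$ and $v\in\mathcal H_{p,T}$ with $S\ne T$. We may suppose that some $a$ lies in $S\setminus T$. Then $\mathbb E[u\mid x_{S\setminus\{a\}}]=0$. Add the variables outside $S$ to the conditioning one at a time. Lemma 3.2, part *ii*, gives
$$\big\|\mathbb E[u\mid x_{[L]\setminus\{a\}}]\big\|\le L\lambda\|u\|.$$
Since $v$ does not depend on $x_a$,
$$|\langle u,v\rangle|\le L\lambda\|u\|\,\|v\|. \tag{6}$$

Let $f=\sum_af_a$, where $f_a$ does not depend on $x_a$. For every pattern $p$, including $0$, choose a decomposition
$$f_a=\sum_{S\not\ni a}f_{a,p,S}\quad\text{in }L^2(\nu_{p,[L]\setminus\{a\}}),\qquad f_{a,p,S}\in\mathcal H_{p,S}.$$
The spaces involved depend only on the coordinates of $p$ indexed by pairs avoiding $a$. We make the choice depend only on those coordinates as well. Define
$$\psi_f(p)=\sum_{S\subsetneq[L]}\Big\|\sum_{a\notin S}f_{a,p,S}\Big\|^2_{L^2(\nu_{p,S})}\ \ge0 .$$

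Expand the squared norms. If $a\ne b$, the term $\langle f_{a,p,S},f_{b,p,S}\rangle$ does not depend on $p_{ab}$. If $a=b$, it does not depend on any coordinate whose pair contains $a$. Every term thus omits a coordinate of $p$, and so
$$\sum_{p\in\{0,1\}^E}(-1)^{|p|}\psi_f(p)=0. \tag{7}$$
On the other hand, with $\kappa=L2^L\lambda$, inequality (6) gives
$$\big|\mathbb E_{\nu_p}[f^2]-\psi_f(p)\big|\le\kappa\,\psi_f(p),\qquad p\ne0. \tag{8}$$

Choose $m$ so large that $2^{|E|+1}|E|\,\kappa<1$. Suppose that $g$ is a sum of squares of functions $f$ as above, and let $\psi\ge0$ be the sum of the corresponding $\psi_f$. By (2) and (8), for $p\ne0$ we have $\psi(p)\le2|E|$, and hence
$$\big|\psi(p)-(|p|-1)\big|\le2|E|\,\kappa .$$
Since $|E|\ge2$, the function $p\mapsto|p|-1$ also has alternating sum zero. Subtracting it from $\psi$ and using (7), we find
$$|\psi(0)+1|\le2^{|E|+1}|E|\,\kappa<1 .$$
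Thus $\psi(0)<0$, a contradiction. ■

### 3.2 General Hierarchical Models

We transfer Theorem 3.1 to an arbitrary interaction graph by storing each variable on a connected set of factors. Simulations of this type are standard; see Marx (2010).

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A *cover* of a bramble is a vertex set meeting all its members. Seymour and Thomas (1993) proved that a graph of treewidth $w$ has a bramble whose covers all have at least $w+1$ vertices.

**Lemma 3.3.** *The graph $\mathcal G(\Delta)$ has a bramble all of whose covers $s$ satisfy $I_s\ge2^{-K}J$.*

*Proof.* Replace each vertex $k$ by a clique of $\lfloor\log_2I_k\rfloor$ copies, and join all copies of adjacent vertices. Call the resulting graph $\mathcal G^*$.

Given a tree decomposition of $\mathcal G^*$, keep in each bag those factors all of whose copies are present. This is a tree decomposition of $\mathcal G(\Delta)$, because every clique lies in a bag and an intersection of subtrees is connected. One of its bags $d$ has $I_d\ge J$. The corresponding bag of $\mathcal G^*$ has at least $\log_2J-K$ vertices.

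Hence $\mathcal G^*$ has a bramble whose covers have at least $\log_2J-K$ vertices. Its projection is a bramble of $\mathcal G(\Delta)$. If $s$ covers the projection, the copies of the members of $s$ cover the original bramble. Therefore $\log_2I_s\ge\log_2J-K$. ■

Fix such a bramble, and call $s\subseteq\mathcal K$ *small* if it is not a cover. The empty set is small.

**Proposition 3.4.** *There are finite sets $\Omega_1,\dots,\Omega_K$, functions $G$ and $D$ on $\Omega=\prod_k\Omega_k$, and a number $\delta\in(0,1]$ depending only on $K$, with the following properties. Expectations refer to the uniform distribution on $\Omega$.*

*i. $0\le G\le1$, and $G(\omega)=\sum_{d\in\Delta}G_d(\omega_d)$ with $|G_d|\le1$.*

*ii. $|D|\le1$ and $\mathbb E[DG]=-\delta$.*

*iii. $\mathbb E[Df^2]\ge0$ for every $f$ in the space $\mathcal V$ spanned by the functions of $\omega_s$ with $s$ small.*

*Proof.* List the members of the bramble as $B_1,\dots,B_L$, repeating one if necessary so that $L\ge3$. Take $g$ from Theorem 3.1, and put
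$$\Omega_k=\prod_{a:\,k\in B_a}\mathcal X_a .$$
An empty product is a single point. Factor $k$ thus holds a copy $\omega_{k,a}$ of $x_a$ whenever $k\in B_a$.

For each $a<b$, choose equal or adjacent factors $k_{ab}\in B_a$ and $k_{ba}\in B_b$. With $\Gamma=\sum_{a<b}\max|g_{ab}|$, set
$$G_0(\omega)=\sum_{a<b}g_{ab}(\omega_{k_{ab},a},\omega_{k_{ba},b})+\Gamma\sum_a\ \sum_{\text{edges }kk'\subseteq B_a}\mathbf 1\{\omega_{k,a}\ne\omega_{k',a}\}.$$
Each term involves only factors from one generating class.

If two copies of some $x_a$ differ, a penalty is incurred because $B_a$ is connected, and then $G_0\ge0$. The remaining points of $\Omega$ correspond bijectively to the points $x$, and there $G_0=g$. A positive multiple $G$ of $G_0$ therefore satisfies *i*.

A small set misses some $B_a$. Consequently, on the points where all copies agree, every $f\in\mathcal V$ becomes a function of $x$ with no $L$-factor interaction. By Theorem 3.1, $G$ is not a sum of squares of elements of $\mathcal V$.

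The cone of such sums is closed, since it is generated by the compact convex set
$$\operatorname{conv}\{f^2:f\in\mathcal V,\ \mathbb E[f^2]=1\},$$
which does not contain $0$. A separating functional, suitably scaled, gives a function $D$ satisfying *ii* and *iii* for some $\delta>0$.

For given $K$ there are finitely many models and brambles. After scaling $D$ down, we may use the same $\delta$ for all of them. ■

## 4 Lower Bounds by Collapsing Levels

Collapse the levels of each factor by a map $h_k:\mathcal I_k\to\Omega_k$, and write $h(i)=(h_1(i_1),\dots,h_K(i_K))$. The function
$$G_h(i)=G(h(i))$$
belongs to $\mathcal M_\Delta^+$. By Proposition 3.4, it has the form $G_h(i)=(\theta_h,\mathbf a_i)$ with $\|\theta_h\|_\infty\le1$.

We choose all the values $h_k(j)$ independently and uniformly. For each cell $i$, the point $h(i)$ is then uniform on $\Omega$. Throughout this section $\eta=\delta/16$, and $c_1,C_1,C_2,\dots$ are positive constants depending only on $K$.

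### 4.1 Factorizations

We need the following form of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 4.1.** *Let $\mathrm M$ be the matrix of values of finitely many affine functions, nonnegative on a convex set $R$, at finitely many points of $R$.*

*i. If $R$ has a linear representation of size $r$, then $\mathrm M$ is a sum of $r+1$ entrywise nonnegative matrices of rank at most one.*

*ii. If $R$ has a conic representation of size $r$, then $\mathrm M$ is the sum of a matrix with entries $\operatorname{tr}(\mathrm B_h\mathrm Q_i)$, where $\mathrm B_h,\mathrm Q_i\in\mathbb S^r_+$, and at most $r+1$ entrywise nonnegative matrices of rank at most three.*

*Proof.* Replace the cone in the representation by its smallest face containing the feasible set. This face is a product of faces of the factors, and a face of a semidefinite cone is a semidefinite cone of no larger order. The affine section now meets the relative interior of the cone.

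By conic duality, an affine function that is nonnegative on the feasible set agrees there with a nonnegative constant plus a linear functional that is nonnegative on the cone. Split this functional over the factors, and evaluate it at one preimage of each point. The constants contribute one further matrix of rank at most one. ■

### 4.2 An Eigenvalue Estimate

The next lemma adapts the degree reduction argument of Lee et al. (2015).

**Lemma 4.2.** *Let $\mathrm Q_i\in\mathbb S^r_+$, $i\in\mathcal I$, satisfy $\mathbb E_i\mathrm Q_i\preceq\mathrm{Id}$ and $\|\mathrm Q_i\|\le\alpha$. Put*
$$\mathrm F(h)=\mathbb E_i\big[D(h(i))\,\mathrm Q_i\big].$$
*Then $\|\mathrm F(h)\|\le1$ and*
$$\Pr_h\big(\lambda_{\min}(\mathrm F(h))\le-\eta\big)\le C_1\,r\exp\big(-c_1(J/\alpha)^{1/K}\big).$$

*Proof.* The norm bound follows from $|D|\le1$. Let $\ell\ge0$ be the largest integer such that
$$\alpha\tau\le(\eta/12)^2,\qquad\text{where }\tau=4^K\ell^K/J.$$
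Put $\mathrm W=(\mathrm{Id}-\mathrm F)^\ell$ and $Z=\mathbb E_h\operatorname{tr}\mathrm W^2$.

Take the orthogonal analysis-of-variance decomposition $\mathrm W=\sum_U\mathrm W_U$ with respect to the independent variables $h_k(j)$. Here $U=(U_1,\dots,U_K)$ with $U_k\subseteq\mathcal I_k$, and $\mathrm W_U$ depends only on the values $h_k(j)$ with $j\in U_k$. Each summand of $\mathrm F$ involves one value of each $h_k$. Hence $\mathrm W_U=0$ unless $|U_k|\le\ell$ for all $k$.

For a cell $i$, let $s(U,i)=\{k:i_k\in U_k\}$. Write
$$\mathrm W=\mathrm V_i+\mathrm R_i,$$
where $\mathrm V_i$ collects the components for which $s(U,i)$ is small.

Fix a cover $s$ and a nonzero component $\mathrm W_U$. By Lemma 3.3, the fraction of cells with $s\subseteq s(U,i)$ is at most $\ell^K/I_s\le2^K\ell^K/J$. There are at most $2^K$ covers, so orthogonality gives $\mathbb E_i\mathbb E_h\|\mathrm R_i\|_F^2\le\tau Z$. It follows that
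$$\mathbb E_i\mathbb E_h\|\mathrm Q_i^{1/2}\mathrm R_i\|_F^2\le\alpha\tau Z,\qquad
\mathbb E_i\mathbb E_h\|\mathrm Q_i^{1/2}\mathrm W\|_F^2\le Z, \tag{9}$$
where the second inequality uses $\mathbb E_i\mathrm Q_i\preceq\mathrm{Id}$.

Now fix $i$, and fix all values of $h$ other than the coordinates of $h(i)$. As a function of $h(i)$, each entry of $\mathrm Q_i^{1/2}\mathrm V_i$ belongs to $\mathcal V$. Proposition 3.4, part *iii*, gives
$$\mathbb E_h\big[D(h(i))\,\|\mathrm Q_i^{1/2}\mathrm V_i\|_F^2\big]\ge0.$$
Substitute $\mathrm V_i=\mathrm W-\mathrm R_i$ and average over $i$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E_h\operatorname{tr}(\mathrm F\mathrm W^2)=\mathbb E_i\mathbb E_h\big[D(h(i))\|\mathrm Q_i^{1/2}\mathrm W\|_F^2\big]\ge-(2\sqrt{\alpha\tau}+\alpha\tau)Z\ge-\tfrac\eta4Z .$$
Equivalently, $\mathbb E_h\operatorname{tr}\phi(\mathrm F)\ge0$, where $\phi(t)=(t+\eta/4)(1-t)^{2\ell}$.

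On $[-1,1]$ we have $\phi\le2(1+\eta/4)^{2\ell}$, while on $[-1,-\eta]$ we have $\phi\le-\frac{3\eta}4(1+\eta)^{2\ell}$. The expected number of eigenvalues of $\mathrm F$ in $[-1,-\eta]$ is therefore at most
$$\frac{8r}{3\eta}\left(\frac{1+\eta/4}{1+\eta}\right)^{2\ell}.$$
By the choice of $\ell$, we have $\ell+1\ge\frac14(\eta/12)^{2/K}(J/\alpha)^{1/K}$, and the result follows. ■

### 4.3 Proof of Theorem 2.2

Set $\varepsilon=\delta/8$ and
$$\mathrm M(h,i)=G_h(i)+\varepsilon\ \le2 .$$
The affine functions $(\theta_h,\cdot)+\varepsilon$ are nonnegative on every $\varepsilon$-relaxation of $\mathrm P_\Delta$, and on $\mathrm C_\Delta$. Their values at the points $\mathbf a_i$ form the matrix $\mathrm M$. For $\mathcal M_\Delta^+$, the functions $\mu\mapsto\mu(i)+\varepsilon$, evaluated at the points $G_h$, give its transpose. In each case a representation of size $r$ yields a decomposition of $\mathrm M$ as in Lemma 4.1.

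**Linear representations.** Write
$$\mathrm M(h,i)=\sum_jb_j(h)\,q_j(i),$$
with at most $r+1$ terms, where $b_j,q_j\ge0$ and $\mathbb E_iq_j=1$. Put $\alpha_j=\max_iq_j(i)$. Then $\sum_jb_j(h)\le2$ and $b_j(h)\le2/\alpha_j$.

Let $F_j(h)=\mathbb E_i[D(h(i))q_j(i)]$. We have
$$-\delta+\varepsilon\ \ge\ \mathbb E_h\mathbb E_i\big[D(h(i))\mathrm M(h,i)\big]
=\sum_j\mathbb E_h[b_jF_j]\ \ge\ -2\eta-\sum_j\frac2{\alpha_j}\Pr(F_j\le-\eta).$$
Apply Lemma 4.2 with matrices of order one. Since $t\exp(-c_1t^{1/K})$ is bounded for $t>0$, each term of the last sum is at most $C_2/J$. Hence $(r+1)C_2/J\ge3\delta/4$, which proves part *ii*.

**Conic representations.** We first absorb the summands of rank at most three into the semidefinite part. Normalize each nonzero row of such a summand to have average one. The normalized rows lie in the unit ball of a space of dimension at most three, with norm $\mathbb E_i|\cdot|$. A maximal $\eta$-separated subset of them has at most $(1+2/\eta)^3$ elements.

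Replace each row by its average times the nearest element of this subset. The summand becomes a sum of at most $(1+2/\eta)^3$ nonnegative matrices of rank one, which can be appended as diagonal blocks. We obtain $\mathrm B_h,\mathrm Q_i\in\mathbb S_+^{r'}$, with $r'\le C_3r$, such that
$$\mathbb E_i\big|\operatorname{tr}(\mathrm B_h\mathrm Q_i)-G_h(i)\big|\le\varepsilon+2\eta=\delta/4\qquad\text{for every }h. \tag{10}$$

After restricting to the range of $\mathbb E_i\mathrm Q_i$ and changing basis, we may assume that $\mathbb E_i\mathrm Q_i=\mathrm{Id}$. Then (10) gives $\operatorname{tr}\mathrm B_h\le2$. By Markov's inequality, at least half of the cells satisfy $\operatorname{tr}\mathrm Q_i\le2r'$. Replace $\mathrm Q_i$ by zero on the other cells, and form $\mathrm F(h)$ as in Lemma 4.2, with $\alpha=2r'$.

The set of retained cells does not depend on $h$, and $\mathbb E_h[D(h(i))G_h(i)]=-\delta$ for every $i$. So (10) gives
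$$\mathbb E_h\operatorname{tr}\big(\mathrm B_h\mathrm F(h)\big)\le-\delta/2+\delta/4=-4\eta.$$
Thus the variable $\max\{0,-\lambda_{\min}(\mathrm F(h))\}$ has expectation at least $2\eta$. It is bounded by one, so it is at least $\eta$ with probability at least $\eta$. Lemma 4.2 now yields
$$\eta\le C_1r'\exp\big(-c_1(J/2r')^{1/K}\big).$$
Either $r'>J$, or this inequality implies $J/r'\le C_4(\log J)^K$. Since $r'\le C_3r$, part *iii* follows. ■

## 5 Existence of the MLE and Examples

One might hope to decide the existence of the MLE with a convex set that is larger and simpler than the marginal polytope. Such a set cannot give the right answer for all tables.

**Corollary 5.1.** *Let $R$ be convex, with $\mathrm P_\Delta\subseteq R\subseteq\operatorname{aff}(\mathrm P_\Delta)$. Suppose that, for every table $\mathbf n$ with total $N>0$, the MLE exists if and only if $\mathrm A\mathbf n/N\in\operatorname{ri}(R)$. Then $R=\mathrm P_\Delta$, and the lower bounds of Theorem 2.2 apply to $R$.*

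*Proof.* Given a facet of $\mathrm P_\Delta$, let $\mathbf n$ be the indicator of its facial set. Then $\mathrm A\mathbf n/N$ lies in the relative interior of the facet, and the MLE does not exist. Hence $R$ has a supporting hyperplane at this point, within $\operatorname{aff}(\mathrm P_\Delta)$. That hyperplane also supports $\mathrm P_\Delta$, so it is the hyperplane of the facet. Thus $R$ satisfies every facet inequality. ■

**Example 5.2 (Two-factor models).** For the model of all two-factor interactions, $J=|\mathcal I|$. For fixed $K$, every conic representation is therefore as large as the full table, up to a power of its logarithm. With $n$ levels per factor, a cycle of fixed length has optimal size $n^{3-o(1)}$. A fixed $q\times q$ grid, with $q\ge2$, has optimal size $n^{q+1-o(1)}$. ■

**Example 5.3 (Many binary factors).** Fix $\beta\in(0,1)$, and consider $q$ binary factors with all interactions involving at most $\beta q$ of them. Group the factors into $K=\lceil4/\beta\rceil$ nearly equal blocks. For large $q$, any two blocks together contain at most $\beta q$ factors. The marginal polytope then projects onto that of the two-factor model on the blocks.

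Exact linear representations therefore have size at least $c\,2^q$, and exact conic representations have size at least $c\,2^q/q^K$. Here $c>0$ depends only on $\beta$. ■

For the largest unsaturated model, Haberman's example gives the optimal linear size exactly.

**Proposition 5.4.** *For $K\ge3$, the smallest linear representation of the marginal polytope of the model of no $K$-factor interaction has size $|\mathcal I|$.*

*Proof.* The cell probabilities give a representation of that size. Conversely, by Yannakakis (1991), a representation of size $r$ gives nonnegative functions $q_1,\dots,q_r$ whose conic hull contains $\mathcal M_\Delta^+$.

First let $K=3$, and collapse each factor to $\{0,1\}$ uniformly at random. Let $g_h$ be the indicator of $h_1(i_1)=h_2(i_2)=h_3(i_3)$. On the collapsed $2\times2\times2$ table, it marks the two likelihood zeros of Haberman's example. It belongs to $\mathcal M_\Delta^+$ because, for binary variables,
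$$\mathbf 1\{x=y=z\}=1-x-y-z+xy+yz+xz .$$
Its support has expected size $|\mathcal I|/4$, and is a union of some of the sets $\operatorname{supp}(q_j)$.

Regard a nonempty set $S$ of cells as a hypergraph on the levels that it uses. Suppose it has $t$ connected components, with $v_1,\dots,v_t\ge3$ vertices. Component $l$ has at most $2^{v_l-3}$ cells, and $h$ is constant on it with probability $2^{1-v_l}\le1/4$. Therefore
$$|S|\,\Pr\big(S\subseteq\operatorname{supp}(g_h)\big)\le\Big(\sum_l2^{v_l-3}\Big)\prod_l2^{1-v_l}\le t\,4^{-t}\le\tfrac14 .$$
Summing over the sets $\operatorname{supp}(q_j)$ gives $r\ge|\mathcal I|$.

For $K>3$, multiply $g_h$ by the indicator of a fixed value of $(i_4,\dots,i_K)$. The product has no $K$-factor interaction. The same count shows that at least $I_1I_2I_3$ nonzero functions $q_j$ are supported in each such slice, and the slices are disjoint. ■

**Remarks.**

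1. Theorem 2.2 does not exclude faster methods that adapt to the observed table, such as the rank test of Rinaldo (2006, Lemma 4.1).

2. The constants $c$ and $\varepsilon$ produced by the proof decrease very rapidly with $K$. The theorem does not determine the optimal size for pairwise models with a growing number of binary factors.

3. We do not know whether the logarithmic factor in part *iii* can be removed.
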